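\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Harmonic Widths and the hierarchy of infinite-dimensional spaces: an elementary proof of Kounchev's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev extended Kolmogorov's theorem about widths to the sets $\{u:\|Lu\|_{L_2}\le 1\}$, where $L$ is an elliptic operator with constant coefficients in a multidimensional domain. His approximating spaces consist of piecewise solutions of elliptic equations, and his proof rests on Elliptic Boundary Value Problems, Runge type approximation and factorization of polynomials. We give a short proof which uses none of these. It has two ingredients:

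1. A differential operator whose order does not exceed that of $L$, and which has finite rank on the solutions of $Lu=0$, equals $c(x)L$. This follows by separation of variables and covers both cases of the theorem.

2. The principal axes of the set are the singular vectors of one compact operator, obtained from a Fourier series.

\textbf{MSC2020:} 41A46, 41A63, 35J30.

\textbf{Keywords:} Kolmogorov widths, Harmonic Widths, Harmonic Dimension, elliptic equations.
\end{abstract}

\section{Introduction}

In one variable the solutions of a linear differential equation form a finite-dimensional space, and the classical theory of widths depends on this. Kolmogorov \cite{kolmogorov} found the best $N$-dimensional approximation to the set of functions with $\|f^{(p)}\|_{L_2(0,1)}\le1$. That set is a cylinder over a compact ellipsoid, and the approximating space has to spend $p$ of its dimensions on the polynomials which form the axis of the cylinder.

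Now let $B\subset\mathbb{R}^n$, $n\ge2$, be a bounded domain and let $L$ be an elliptic operator of order $2p$ with constant coefficients. The corresponding cylinder and its axis are
\begin{align*}
K_p^{\ast}&:=\{u\in H^{2p}(B):\|Lu\|_{L_2(B)}\le1\},\\
\widetilde X_p&:=\{u\in H^{2p}(B):Lu=0\ \text{in }B\}.
\end{align*}
The axis has infinite dimension, so every Kolmogorov width of $K_p^\ast$ is infinite. Kounchev \cite{K1,K2,K3} proposed to approximate instead by sums $X_M+F_N$, where $\dim F_N=N$ and $X_M$ has \emph{Harmonic Dimension} $M$, i.e.\ consists of the piecewise solutions of an elliptic equation $Pu=0$ of order $2M$. His main theorem (\cite{K3}, Theorem 23) says that the error is infinite for $M<p$, while for $M=p$ the best choice is $\widetilde X_p$ together with $N$ eigenfunctions of $L^\ast L$. The case $L=\Delta^p$ in a ball appeared first in \cite{K1}. We know of no proofs other than those in these papers.

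In \cite{K3} the case $M<p$ requires the Fredholm theory of an auxiliary boundary value problem of order $2M+2p$, unique continuation, and a Runge--Lax--Malgrange theorem. The case $M=p$ requires a division theorem for polynomials and an induction over the irreducible factors of the symbol of $L$. The eigenfunctions come from the spectral theory of a Dirichlet problem of order $4p$. We replace these arguments as follows:

\begin{enumerate}
\item If the error is finite, then $P$ has rank at most $N$ on $\widetilde X_p$. We apply $P$ to solutions of the form $e^{\xi\cdot y}w(t)$ and evaluate at $N+1$ points of a hyperplane $t=t_0$. This gives $P=c(x)L$, which rules out $M<p$ and forces $X_p=\widetilde X_p$ for $M=p$.

\item We invert $L$ by a Fourier series on a cube containing $B$ and project along $\widetilde X_p$. The resulting compact operator maps the unit ball onto the base of the cylinder $K_p^\ast$, so its singular vectors are the principal axes.
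\end{enumerate}

The \emph{new point} is in the first item. Subtracting $c(x)L$ from $P$ and testing the remainder on special solutions is done in \cite{K1} (Lemma 11) for the Laplacian in the plane, and \cite{K3} (Lemma 28) tests on pure exponentials. We prescribe the Cauchy data of $w$ instead, which makes the factors of the symbol and their multiplicities irrelevant, and we use $N+1$ points to eliminate $F_N$.

The second item combines known ideas. Solving an equation with constant coefficients by a Fourier series with shifted frequencies is due to Dadok and Taylor \cite{DT}. Computing widths from the eigenvalues of $TT^\ast$, after projecting away a null space, is standard in one variable, cf.\ \cite{pinkus} (chapter IV) and \cite{FS}. The duality which yields the boundary conditions is the one familiar from Malgrange's approximation theorem \cite{malgrange}.

\section{Plan of the paper}

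Section \ref{Sreminder} recalls Kolmogorov's argument for an ellipsoid, and section \ref{Saxes} finds the principal axes of $K_p^\ast$. Section \ref{Shierarchy} defines the approximating spaces, and section \ref{Swidths} proves the main result, Theorem \ref{Tmain}. The Fourier series is written out in the Appendix.

Throughout, $n\ge2$, $p\ge1$, and $B$ is a bounded Lipschitz domain, which includes the smooth domains of \cite{K3}. The operator $L=L(\partial)$ has constant coefficients and order $2p$, and $L^\ast$ is its formal adjoint. \emph{Elliptic} means only that the principal symbol has no real zeros $\xi\neq0$, so strongly elliptic operators are included. The scalars are complex, or real if all operators have real coefficients. For subsets of a Hilbert space we write
\[
\dist(X,A):=\sup_{u\in A}\,\inf_{v\in X}\|u-v\|.
\]

\section{Kolmogorov's argument - a reminder \label{Sreminder}}

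The following goes back to \cite{kolmogorov}.

\begin{proposition}
\label{Pellipsoid}
Let $\{\psi_j\}_{j\ge1}$ be orthonormal in a Hilbert space, let $0<\lambda_1\le\lambda_2\le\cdots$, and put
\begin{equation}
\mathcal E:=\Big\{\sum_j f_j\psi_j:\ \sum_j\lambda_j|f_j|^2\le1\Big\},\qquad
\widetilde F_N:=\spn\{\psi_j:j\le N\}.\label{ellipsoid}
\end{equation}
Then every subspace $F$ with $\dim F\le N$ satisfies
\[
\dist(F,\mathcal E)\ge\dist(\widetilde F_N,\mathcal E)=\lambda_{N+1}^{-1/2}.
\]
\end{proposition}

\begin{proof}
The space $\widetilde F_{N+1}$ contains a vector of norm $\lambda_{N+1}^{-1/2}$ orthogonal to $F$. This vector lies in $\mathcal E$, so $\dist(F,\mathcal E)\ge\lambda_{N+1}^{-1/2}$. Equality holds for $F=\widetilde F_N$, because $\sum_{j>N}|f_j|^2\le\lambda_{N+1}^{-1}$ on $\mathcal E$.
\end{proof}

\section{The principal axes of $K_p^\ast$ \label{Saxes}}

The eigenvalue problem of \cite{K3} is $L^\ast L\psi=\lambda\psi$, where the normal derivatives of $L\psi$ of orders $0,\dots,2p-1$ vanish on $\partial B$. We take it in the weak form
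\begin{equation}
L^\ast L\psi=\lambda\psi\quad\text{in }B,\qquad\psi\in L_2(B),\quad L\psi\in H_0^{2p}(B).\label{eigen}
\end{equation}
Here $H_0^{2p}(B)$ is the closure of $C_c^\infty(B)$ in $H^{2p}(B)$. In a Lipschitz domain it consists exactly of the functions whose extension by zero belongs to $H^{2p}(\mathbb{R}^n)$ (\cite{AF}, Theorem 5.29). This is our only use of the regularity of $\partial B$.

Fix an open cube $W\supset\overline B$ and extend functions on $B$ by zero to $W$. Let $Y$ be the orthogonal complement of $\widetilde X_p$ in $L_2(B)$, and let $\Pi$ be the orthogonal projection of $L_2(W)$ onto $Y$. Thus $\Pi$ annihilates $\widetilde X_p$ and all functions which vanish on $B$.

\begin{lemma}
\label{Linverse}
There is a compact operator $E$ on $L_2(W)$ such that $E$ and $E^\ast$ take values in $H^{2p}(W)$ and $LE=L^\ast E^\ast=I$.
\end{lemma}

The construction is given in section \ref{Sappendix}.

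\begin{theorem}
\label{Taxes}
The non-zero eigenvalues of (\ref{eigen}), counted with multiplicity, form a sequence $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. The corresponding orthonormal eigenfunctions $\psi_j$ are a basis of $Y$, and $\Pi K_p^\ast$ is the ellipsoid $\mathcal E$ of (\ref{ellipsoid}).
\end{theorem}

\begin{proof}
\textbf{(1)} Consider the compact operator $T:=\Pi E:L_2(W)\to Y$. It maps the closed unit ball onto $\Pi K_p^\ast$. Indeed, if $\|g\|\le1$, then $u=(Eg)|_B$ lies in $K_p^\ast$ and $\Pi u=Tg$. Conversely, if $u\in K_p^\ast$, let $g$ be $Lu$ extended by zero. Then $\|g\|\le1$ and $u-(Eg)|_B\in\widetilde X_p$, so again $\Pi u=Tg$.

For every $g$ the difference $(Eg)|_B-Tg$ lies in the closure of $\widetilde X_p$. Hence, in the sense of distributions,
\begin{equation}
LTg=g\quad\text{in }B,\label{LT}
\end{equation}
and in particular $\dim Y=\infty$. The adjoint $T^\ast=E^\ast|_Y$ is injective since $L^\ast E^\ast=I$. By the spectral theorem for compact self-adjoint operators, $Y$ has an orthonormal basis $\{\psi_j\}$ with
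\[
TT^\ast\psi_j=\lambda_j^{-1}\psi_j,\qquad0<\lambda_1\le\lambda_2\le\cdots\to\infty.
\]
The functions $\phi_j:=\lambda_j^{1/2}T^\ast\psi_j$ are orthonormal and $Tg=\sum_j\lambda_j^{-1/2}(g,\phi_j)\psi_j$. So the image of the closed unit ball is $\mathcal E$.

\textbf{(2)} Let us check that $\psi_j$ solves (\ref{eigen}). By (\ref{LT}),
\[
L\psi_j=\lambda_jLTT^\ast\psi_j=\lambda_jE^\ast\psi_j\quad\text{in }B,
\]
whence $L^\ast L\psi_j=\lambda_j\psi_j$. If $g\in L_2(W)$ vanishes on $B$, then $(Eg)|_B\in\widetilde X_p$, and so $(g,E^\ast\psi_j)=(Eg,\psi_j)=0$. Thus the function $E^\ast\psi_j\in H^{2p}(W)$ vanishes almost everywhere outside $B$, which gives $L\psi_j\in H_0^{2p}(B)$.

\textbf{(3)} Conversely, let $\psi$ solve (\ref{eigen}) with $\lambda\ne0$. If $u$ and $Lu$ belong to $L_2(B)$, then $(L^\ast\varphi,u)=(\varphi,Lu)$ for $\varphi\in C_c^\infty(B)$, and by density for $\varphi=L\psi$. That is,
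\[
\lambda(\psi,u)=(L\psi,Lu).
\]
Taking $u\in\widetilde X_p$ gives $\psi\in Y$. Taking $u=\psi_j$, and then exchanging the roles of $\psi$ and $\psi_j$, gives $(\lambda-\lambda_j)(\psi,\psi_j)=0$. Hence $\psi$ is a combination of those $\psi_j$ for which $\lambda_j=\lambda$. So the eigenspaces of (\ref{eigen}) with $\lambda\ne0$ are exactly those of $TT^\ast$.
\end{proof}

From now on $\lambda_j$, $\psi_j$ and $\widetilde F_N$ refer to problem (\ref{eigen}).

\section{The Hierarchy and the Harmonic Widths \label{Shierarchy}}

We need only a few of the conditions which \cite{K3} imposes on the approximating spaces, so we work with a larger class.

\begin{definition}
\label{Dhdim}
A space $X_M$ has \textbf{Harmonic Dimension} $M\ge1$ if
\[
X_M=\{u\in H^{2M}(B):Pu=0\ \text{in }\Omega\},
\]
where $\Omega\subset B$ is open, $B\setminus\Omega$ has measure zero, and $P$ is an elliptic operator of order $2M$ with coefficients in $C^\infty(\Omega)$.
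\end{definition}

The choice $\Omega=B$, $P=L$ gives $\widetilde X_p$. The class also contains all \emph{First Kind} spaces of \cite{K3} (Definition 14). For these, $\Omega$ is the union of the open pieces of a finite, piecewise smooth partition of $B$, and
\begin{equation}
P=Q_M\frac1{\rho_M}\cdots Q_1\frac1{\rho_1}.\label{product}
\end{equation}
The $Q_j$ are strongly elliptic operators of second order with smooth coefficients which obey the maximum principle, and the smooth functions $\rho_j$ have no zeros in $\Omega$. The interface conditions of \cite{K3} ask that the traces of the normal derivatives of order less than $2M$ agree across the partition. They hold automatically in $H^{2M}(B)$.

\begin{definition}
\label{Dwidth}
For $M\ge1$ and $N\ge0$ the \textbf{Harmonic Width} of $K_p^\ast$ is
\[
\hd_{M,N}(K_p^\ast):=\inf_{X_M,F_N}\dist(X_M+F_N,K_p^\ast),
\]
where $X_M$ has Harmonic Dimension $M$, $F_N\subset L_2(B)$ is a subspace of dimension $N$, and the distance is taken in $L_2(B)$.
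\end{definition}

\begin{remark}
Two conventions of \cite{K3} differ from ours without affecting the result. First, the spaces in the definition of the width are taken there in $C^\infty(B)$. Our lower bounds hold without this restriction, and $\widetilde X_p$, $\widetilde F_N$ satisfy it by interior regularity. Second, the eigenfunctions are sought there in $H^{2p}(B)$. For the smooth boundaries assumed there, the $\psi_j$ belong to this space by the regularity of the Dirichlet eigenfunctions $L\psi_j$ of $LL^\ast$. Neither regularity statement enters our proofs.
\end{remark}

\section{Kounchev's result about widths \label{Swidths}}

\begin{theorem}
\label{Tmain}
Let $X_M$ have Harmonic Dimension $M$ (for instance, let it be of First Kind), and let $F_N\subset L_2(B)$ be a subspace of dimension $N\ge0$.

1. If $M<p$, then $\dist(X_M+F_N,K_p^\ast)=\infty$. Hence $\hd_{M,N}(K_p^\ast)=\infty$.

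2. If $M=p$, then $\dist(X_p+F_N,K_p^\ast)=\infty$ unless $X_p=\widetilde X_p$, and
\[
\hd_{p,N}(K_p^\ast)=\dist(\widetilde X_p\oplus\widetilde F_N,K_p^\ast)=\frac1{\sqrt{\lambda_{N+1}}}.
\]
In particular, the infimum is the same over every subclass of the spaces $X_p$ which contains $\widetilde X_p$.
\end{theorem}

\begin{proof}
Let $M\le p$ and suppose that $\dist(X_M+F_N,K_p^\ast)<\infty$. All multiples of a function $u\in\widetilde X_p$ lie in $K_p^\ast$, so $u$ is at distance zero from $X_M+F_N$. The sum of a closed subspace and a finite-dimensional one is closed, and therefore
\[
\widetilde X_p\subset\overline{X_M}+F_N.
\]
The operator $P$ which defines $X_M$ is continuous from $L_2(B)$ to the distributions on $\Omega$, so it annihilates $\overline{X_M}$. Thus $P\widetilde X_p\subset PF_N$, and $\dim P\widetilde X_p\le N$. By Lemma \ref{Lrank} below,
\begin{equation}
P=c(x)L\quad\text{in }\Omega.\label{PcL}
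\end{equation}
The function $c$ has no zeros because $P$ is elliptic. Comparing orders we obtain $M=p$, which proves item 1. Since $B\setminus\Omega$ has measure zero, a function $u\in H^{2p}(B)$ satisfies $Pu=0$ in $\Omega$ if and only if $Lu=0$ in $B$. Hence $X_p=\widetilde X_p$.

It remains to minimize over $F_N$. The distance from $u\in L_2(B)$ to $\widetilde X_p$ is $\|\Pi u\|$, so Theorem \ref{Taxes} gives
\[
\dist(\widetilde X_p+F_N,K_p^\ast)=\dist(\Pi F_N,\Pi K_p^\ast)=\dist(\Pi F_N,\mathcal E).
\]
By Proposition \ref{Pellipsoid} this is at least $\lambda_{N+1}^{-1/2}$, with equality for $F_N=\widetilde F_N$.
\end{proof}

We now prove the lemma used above.

\begin{lemma}
\label{Lrank}
Let $P$ be a differential operator of order at most $2p$ with continuous coefficients in an open set $\Omega\subset B$. If $\dim P\widetilde X_p\le N<\infty$, then $P=c(x)L$ in $\Omega$ for some function $c$.
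\end{lemma}

\begin{proof}
Write $x=(y,t)\in\mathbb{R}^{n-1}\times\mathbb{R}$. By ellipticity the coefficient of $\partial_t^{2p}$ in $L=L(\partial_y,\partial_t)$ is not zero. So we may choose $c(x)$ such that
\[
R:=P-c(x)L=\sum_{k=0}^{2p-1}r_k(x,\partial_y)\,\partial_t^k,
\]
where the $r_k(x,\xi)$ are polynomials in $\xi\in\mathbb{R}^{n-1}$ with coefficients continuous in $x$. Suppose that $r_k(x_0,\cdot)\not\equiv0$ for some $k$ and some $x_0=(y_0,t_0)\in\Omega$. By continuity, and since $n\ge2$, there are $N+1$ distinct points $x_j=(y_j,t_0)\in\Omega$, $j=0,\dots,N$, with $r_k(x_j,\cdot)\not\equiv0$.

For the solutions $u\in C^\infty(\mathbb{R}^n)$ of $Lu=0$, the continuous functions $Ru=Pu$ form a space of dimension at most $N$. Hence there are constants $a_j$, not all zero, such that
\[
\sum_{j=0}^Na_j\,(Ru)(x_j)=0\qquad\text{for all such }u.
\]
Given $\xi\in\mathbb{R}^{n-1}$, take $u=e^{\xi\cdot y}w(t)$, where $w$ solves the ordinary differential equation of order $2p$
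\[
L\Big(\xi,\frac d{dt}\Big)w=0,\qquad w^{(l)}(t_0)=\delta_{lk}\quad\text{for }l=0,\dots,2p-1.
\]
Then $Lu=0$, and the relation becomes
\[
\sum_{j=0}^Na_j\,r_k(x_j,\xi)\,e^{\xi\cdot y_j}=0\qquad\text{for all }\xi\in\mathbb{R}^{n-1}.
\]
This is impossible, since distinct exponentials are linearly independent over the polynomials. (Choose $\eta$ such that the numbers $\eta\cdot y_j$ are distinct and all $r_k(x_j,\eta)\neq0$. For $\xi=s\eta$ and $s\to+\infty$, one non-zero term dominates the others.) Hence $R=0$.
\end{proof}

\begin{remark}
In \cite{K3} the space $\widetilde X_p$ is counted among the competitors (Remark 24 there; the Introduction and Remark 16 there also admit operators which are not factored). Theorem \ref{Tmain} then gives Theorem 23 of \cite{K3} in full.

If one insists on the form (\ref{product}) with factors of second order, then item 1 and the lower bound in item 2 are unchanged, while the equality holds if and only if $\widetilde X_p$ is itself of First Kind. This is so for $L=\Delta^p$. It is not so for $L=\partial_1^4+\partial_2^4+\partial_3^4$ in $\mathbb{R}^3$. Indeed, (\ref{product}) and (\ref{PcL}) would make $\xi_1^4+\xi_2^4+\xi_3^4$ a product of two quadratic forms. These have a common zero in $\mathbb{C}^3\setminus\{0\}$, where the gradient $4(\xi_1^3,\xi_2^3,\xi_3^3)$ would have to vanish. Thus admitting $\widetilde X_p$ is necessary for the statement to be true.
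\end{remark}

\section{Appendix \label{Sappendix}}

\subsection{Proof of Lemma \ref{Linverse}}

\begin{proof}
Let $\ell$ be the side of $W$. For every $\theta\in\mathbb{R}^n$ the functions
\[
e_\xi(x):=e^{i\xi\cdot x},\qquad\xi\in\Lambda:=\theta+\frac{2\pi}{\ell}\mathbb{Z}^n,
\]
form an orthogonal basis of $L_2(W)$, with $Le_\xi=L(i\xi)e_\xi$ and $L^\ast e_\xi=\overline{L(i\xi)}e_\xi$. The real zeros of the polynomial $L(i\xi)$ form a set of measure zero, so for almost every $\theta$ none of them lies in $\Lambda$. Fix such a $\theta$. Then for some $\gamma>0$,
\[
|L(i\xi)|\ge\gamma(1+|\xi|)^{2p}\qquad\text{for all }\xi\in\Lambda,
\]
because ellipticity gives this for large $|\xi|$ and only finitely many points remain. Define
\[
Ee_\xi:=\frac{e_\xi}{L(i\xi)},\qquad\text{so that}\qquad E^\ast e_\xi=\frac{e_\xi}{\overline{L(i\xi)}}.
\]
The multipliers tend to zero, hence $E$ is compact. By the estimate, for $g\in L_2(W)$ the series for $Eg$ and $E^\ast g$ converge in $H^{2p}(W)$, and termwise differentiation gives $LEg=L^\ast E^\ast g=g$. For real scalars use the operator $g\mapsto\operatorname{Re}Eg$, whose adjoint is $g\mapsto\operatorname{Re}E^\ast g$.
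\end{proof}

\section{Some remaining problems}

\begin{enumerate}
\item As in \cite{K3}, the operator $L$ has constant coefficients here. We use this only in Lemma \ref{Linverse} and Lemma \ref{Lrank}, and one may ask for which operators with variable coefficients these two lemmas persist.

\item Section 9 of \cite{K3} outlines a further extension to \emph{Second Kind} spaces, which involve boundary conditions. We have not treated these. The present method would need versions of Lemma \ref{Lrank} for operators of higher order and for boundary operators.
\end{enumerate}

\end{document}
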